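# Missing Range Asymptotically Halves the Avoidable Speed of Constant-Velocity Hazards in Planar Collision Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to within an additive constant, how fast a constant-velocity hazard can be if an aircraft in planar flight must avoid it using bearings alone. The aircraft has constant speed and a bounded turn rate, detects the hazard at long range, and measures bearings with worst-case error $\varepsilon$. The critical ratio of hazard speed to aircraft speed is shown to lie between $\frac12\csc\varepsilon$ and $\frac12\csc\varepsilon+\frac{17}{32}$. If the range is also reported to within a fixed factor $K\ge\sec\varepsilon+\tan\varepsilon$, however large, the critical ratio is exactly $\csc\varepsilon$. Missing range therefore costs a factor that tends to two as $\varepsilon\to0$. In three dimensions, for small $\varepsilon$, the bearing-only critical ratio lies between $0.54/\varepsilon$ and $0.93/\varepsilon$, so leaving the plane recovers some but not all of the loss.

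## I. Introduction

Small unmanned aircraft often rely on cameras or microphones to detect other traffic. These sensors give the direction of a hazard with limited accuracy and say little about its distance. A designer therefore needs to know which hazards can be avoided with bearings alone, and what a range measurement would add. In this paper, we study both questions for hazards that are faster than the aircraft but hold their course.

### A. Motivation

Molloy, Perez and Williams [1] showed that turning away from a slower agile hazard maximises the worst-case miss-distance. Their strategy needs only the exact bearing, so range information has no value in their game. Against a faster agile hazard, every strategy fails.

The case between these two, a faster hazard that does not manoeuvre, accounts for half of the test cases in [1]. In one of them (Case O1), a hazard with $3.8$ times the aircraft's speed approaches from directly astern, and the turn-away strategy collides with it. The same collision occurs at every speed ratio above one and from every initial range. It is natural to ask how far a better bearing-only strategy can raise this limit. The answer depends on the bearing error, whose effect is left open in [1].

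### B. Related Work

The game of [1] builds on the agile-pursuer game of Exarchos, Tsiotras and Pachter [2]. Marinho et al. [3] guarantee separation without range, but use exact measurements of bearing, bearing rate and time-to-collision. The evasion law of Wang and Krstić [4] uses range and requires the evader to be the faster vehicle.

It is classical that an observer must manoeuvre to recover range from bearings [5]. Edwards and Mackay [6] relate surveillance performance to collision risk, and Paudel and Borquez [7] include a Kalman filter in a reachability analysis. Callari et al. [8] propose steering out of the plane in which range errors spread the predicted hazard positions. Our adversarial bearing error is the model of Vander Hook and Isler [9], who study how it handicaps a pursuer.

The angle $\arcsin(1/v)$ associated with a speed ratio $v$ is familiar from the collision triangle, and it suggests a critical speed ratio of order $1/\varepsilon$. An order estimate cannot show the value of range, since the order turns out to be the same with and without it. We are not aware of earlier work that identifies the leading constants. Our proofs borrow Novikoff's perceptron argument [10] and Riesz's rising-sun argument [11].

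### C. Contributions

The main contribution of this paper is a sharp comparison of avoidance with and without range information. For one constant-velocity hazard detected at sufficiently long range, we prove the following.

1. In the plane, a strategy using two bearings per decision handles every speed ratio below $\frac12\csc\varepsilon$. No bearing-only strategy, whatever its memory, handles a ratio above $\frac12\csc\varepsilon+\frac{17}{32}$.
2. A range report that is correct to within any fixed factor $K$ suffices for every ratio below $\csc\varepsilon$. This is optimal when $K\ge\sec\varepsilon+\tan\varepsilon$.
3. In three dimensions, for small $\varepsilon$, the bearing-only limit lies strictly between these two limits. The reduction to a plane in [1] therefore does not carry over to this setting. We do not determine the three-dimensional constant exactly.

Section II defines the critical speed ratios. Section III proves the first two results, and Sec. IV proves the third. Section V evaluates the bounds at the speed ratios tested in [1], and Sec. VI concludes.

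## II. Problem Formulation

### A. Equations of Motion and Measurements

Consider an aircraft at $x(t)$ and a hazard at $p(t)$ in $\mathbb R^d$, where $d\in\{2,3\}$. As in [1], the aircraft's speed and maximum turn rate are normalised to one:
$$x(0)=0,\qquad |\dot x|=1,\qquad |\ddot x|\le1 .$$
Its initial heading is arbitrary, and it knows its own position and heading. We write
$$R=p-x,\qquad r=|R|,\qquad a=-\dot p$$
for the line-of-sight vector, the range and the reversed hazard velocity. The vector $a$ is constant unless stated otherwise. If $|a|\le v$, then $r$ changes at rate at most $v+1$.

Fix $\varepsilon\in(0,\pi/2)$. For a unit vector $b$, let $\mathcal C(b)$ be the closed cone of vectors within angle $\varepsilon$ of $b$, including zero. The sensor has an unrestricted field of view. It reports a unit vector $b(t)$ that is arbitrary subject to
$$R(t)\in\mathcal C(b(t)).\tag{1}$$
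A *range cue with factor* $K\ge1$ is an additional report $\hat r(t)$ that is arbitrary subject to
$$r(t)/K\le\hat r(t)\le Kr(t).\tag{2}$$
The apparent size of a hazard is such a cue when its true size is known to within a fixed factor.

### B. Strategies and Critical Speed Ratios

A *strategy* maps report signals to admissible aircraft paths, with the path on $[0,t]$ depending only on the reports on $[0,t]$. It may use unlimited memory.

A speed ratio $v$ is *avoidable* if there are a strategy and a detection range $r_0$ such that $r(t)>0$ for all $t$, for every constant-velocity hazard with $|a|\le v$ and $r(0)\ge r_0$, and for all admissible reports. Let $v_d^*(\varepsilon)$ be the supremum of the ratios avoidable with bearings alone. Let $v^*_{d,K}(\varepsilon)$ be the corresponding supremum when a range cue is also available.

This definition asks only that exact collision be avoided, which makes the impossibility results stronger. Our strategies achieve any prescribed miss-distance $\rho\ge1$ from a detection range proportional to $\rho$.

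## III. Critical Speed Ratios With and Without Range

In this section, we construct a bearing-only strategy, show that it is asymptotically optimal in the plane, and then solve the problem with a range cue.

### A. Straight Legs

For a unit vector $n$, a *leg along* $-n$ consists of the shortest maximum-rate turn to the heading $-n$, followed by straight flight.

**Lemma 1.** *Let $\varepsilon<\theta<\pi/2$ and $\sigma=\sin(\theta-\varepsilon)$. Suppose that a leg along $-n$ starts at time $t$, with $\angle(n,b(t))\le\pi/2-\theta$. Allow $a$ to vary in time with $|a|\le v$. Then, during the leg,*
$$r(t+s)\ge r(t)-vs-4.\tag{3}$$
*If also $n\cdot a\le1-\delta$ during the leg, then*
$$r(t+s)\ge\sigma r(t)+\delta s-4.\tag{4}$$

*Proof.* The turn displaces the aircraft from straight flight by at most $\int_0^\pi2\sin(\phi/2)\,d\phi=4$. Hence $R(t+s)$ is within distance $4$ of
$$R(t)+sn-\int_t^{t+s}a(\tau)\,d\tau .$$
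By (1), $n\cdot R(t)\ge\sigma r(t)\ge0$. Thus $|R(t)+sn|\ge r(t)$, which gives (3). Taking the component along $n$ gives (4). ∎

### B. A Two-Bearing Strategy

Suppose that the hazard is now close, that the report $W$ time units ago was $b'$, and that the aircraft's mean velocity since then is $m$. The old line-of-sight vector was approximately $W(a+m)$. If the aircraft has not flown towards the hazard, this vector had length at most about $vW$. For $V$ slightly above $v$, this suggests the set of candidate values of $a$
$$\mathcal A(b',m)=\{A:\ |A|\le V,\ |A+m|\le V,\ A+m\in\mathcal C(b')\}.$$
Define
$$h(n;b',m)=\max_{A\in\mathcal A(b',m)}n\cdot A .$$
When $|m|\le1\le V$, the set is compact and convex, and it contains $-m$. The next lemma provides a direction in which the aircraft outruns every candidate.

**Lemma 2.** *Let $V\ge1$ and $\varepsilon<\theta<\arcsin(1/(2V))$. There is $\delta\in(0,1/3]$ such that, for all unit vectors $b,b'$ and all $|m|\le1$, some unit vector $n$ satisfies*
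$$\angle(n,b)\le\pi/2-\theta,\qquad h(n;b',m)\le1-3\delta .$$

*Proof.* Put $\kappa=\arcsin(1/(2V))$ and $\gamma=\arcsin(1/V)$. Convexity of $\arcsin$ on $[0,1]$ gives $\gamma\ge2\kappa$.

Fix $b,b',m$. In a plane containing $b$, take the unit vectors $n_\pm$ at angle $\pi/2-\theta'$ on either side of $b$. Choose $\theta'\in(\theta,\kappa)$ so that neither equals $-m$. Then $n_\pm\cdot m>-1$ and $\angle(n_+,n_-)=\pi-2\theta'$.

We claim that $h<1$ at one of $n_\pm$. Otherwise there are $A_\pm\in\mathcal A(b',m)$ with $n_\pm\cdot A_\pm\ge1$. The vectors $P_\pm=A_\pm+m$ are nonzero because $n_\pm\cdot P_\pm>0$. Both lie in $\mathcal C(b')$, so
$$\angle(P_+,P_-)\le2\varepsilon<2\kappa.\tag{5}$$
We shall use the fact that $|Z|\le V$ and $n_\pm\cdot Z\ge1$ imply $\angle(Z,n_\pm)\le\pi/2-\gamma$.

Suppose first that $n_+\cdot m\ge0$ and $n_-\cdot m\ge0$. Then $n_\pm\cdot P_\pm\ge1$. The triangle inequality for angles gives $\angle(P_+,P_-)\ge2\gamma-2\theta'>2\kappa$, contradicting (5).

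Otherwise, by symmetry, we may assume that $\beta=-n_+\cdot m$ lies in $(0,1)$. Since $\angle(A_-,n_+)\ge\pi/2+\gamma-2\theta'>\pi/2$, we have $n_+\cdot A_-<0$. Therefore
$$n_+\cdot P_+\ge1-\beta,\qquad n_+\cdot P_-\le-\beta .$$
Using $|P_\pm|\le V$ and comparing the angles of $P_\pm$ with $n_+$, we obtain
$$\angle(P_+,P_-)\ge\arcsin\frac{1-\beta}{V}+\arcsin\frac{\beta}{V}\ge2\kappa .$$
This again contradicts (5), and the claim follows.

Each triple $(b,b',m)$ thus has a vector $n$ with $\angle(n,b)<\pi/2-\theta$ and $h<1$. The sets $\mathcal A(b',m)$ are uniformly bounded and have a closed graph, so $h(n;\cdot,\cdot)$ is upper semicontinuous. The same $n$ therefore works, with a positive margin, on a neighbourhood of the triple. The set of triples is compact, and a finite subcover gives $\delta$. ∎

The *two-bearing strategy* flies legs of duration $L$ along $-n_k$, starting at the times $t_k=kL$. For the first $N$ legs it takes $n_k=b(t_k)$. For $k\ge N$ it takes
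$$n_k\in\operatorname*{arg\,min}_{|n|=1,\ \angle(n,b(t_k))\le\pi/2-\theta}h\big(n;b(t_{k-N}),m_k\big),\qquad m_k=\frac{x(t_k)-x(t_{k-N})}{NL}.\tag{6}$$

**Proposition 1.** *Let $d\in\{2,3\}$ and $1\le v<\frac12\csc\varepsilon$. There is $C=C(v,\varepsilon)$ such that, for every $\rho\ge1$, the strategy (6) with suitable parameters keeps $r(t)\ge\rho$ for all $t\ge0$ against every hazard with*
$$|\dot p|\le v,\qquad|\ddot p|\le\frac1{C\rho},\qquad r(0)\ge C\rho .$$

*Proof.* Choose $V>v$ and $\theta$ as in Lemma 2, and take $\sigma$ and $\delta$ from the two lemmas. Choose the integer $N$ and the duration $L$ so that
$$\frac{v+2}{N}\le\min\Big\{\delta,\frac{V-v}2\Big\},\qquad L=\rho\max\Big\{\frac9{\sigma\delta},\frac8{V-v}\Big\}.$$
Take $C$ large enough that the hypotheses imply
$$r(0)\ge(v+1)NL+(v+2)L,\qquad (N+1)L\,|\ddot p|\le\delta .$$
Then $r\ge(v+2)L$ on $[0,t_N]$.

We show by induction on $k\ge N$ that $r\ge\rho$ on $[0,t_k]$ and that $r(t_k)\ge\delta L-4$. If $r(t_k)\ge(v+2)L$, then $r\ge L$ throughout the next leg, and the induction continues.

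Suppose instead that $r(t_k)<(v+2)L$. Let $\bar a$ be the mean of $a$ over $[t_{k-N},t_k]$, and put
$$P=\frac{R(t_{k-N})}{NL},\qquad A=P-m_k=\bar a+\frac{R(t_k)}{NL}.$$
Then $P\in\mathcal C(b(t_{k-N}))$, $|A|\le V$ and $|A-\bar a|\le\delta$. Applying (3) to the previous $N$ legs gives
$$|P|\le\frac{r(t_k)+N(vL+4)}{NL}\le v+\frac{v+2}N+\frac4L\le V .$$
Hence $A\in\mathcal A(b(t_{k-N}),m_k)$, and Lemma 2 gives $n_k\cdot A\le1-3\delta$.

On the next leg $|a-\bar a|\le\delta$, so $n_k\cdot a\le1-\delta$. By (4), the range during this leg is at least
$$\sigma(\delta L-4)-4\ge9\rho-8\ge\rho,$$
and the range at its end is at least $\delta L-4$. ∎

Proposition 1 removes the failure of Case O1 whenever $\sin\varepsilon<1/7.6$ and detection is early enough. It also covers gently manoeuvring hazards, including those that steer towards the aircraft.

### C. Hazards That No Planar Strategy Avoids

We now show that a sufficiently fast hazard can stay in a single cone $\mathcal C(e)$ until impact. Define
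$$\bar v(\varepsilon)=\sqrt{z^2+\frac{z-1}{4z}},\qquad z=\frac{1+\csc\varepsilon}2 .$$
Since $(z-1)/z^2\le1/4$, we have
$$\bar v(\varepsilon)\le z+\frac{z-1}{8z^2}\le\frac12\csc\varepsilon+\frac{17}{32}.\tag{7}$$

**Proposition 2.** *Let $d=2$ and $v>\bar v(\varepsilon)$, and fix a unit vector $e$. There are two vectors $a_\pm$ of length $v$ and a constant $\Lambda=\Lambda(v,\varepsilon)>1$ such that the following hold for every $r_0>0$.*

*(a) Every bearing-only strategy collides with some hazard having $a\in\{a_+,a_-\}$ and $r_0\le r(0)\le\Lambda r_0$, while receiving the admissible constant report $b=e$.*

*(b) Let $a$ be uniform on $\{a_+,a_-\}$, and let $p(0)$ be independent and uniform on the annulus $r_0\le|p|\le\Lambda r_0$. Suppose that the sensor reports $e$ whenever $R\in\mathcal C(e)$. For $0<\rho\le r_0$, every bearing-only strategy, even a randomised one, has miss-distance at most $\rho$ with probability at least $1/(8\Lambda)$ times the corresponding probability for straight flight.*

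*Proof.* Take $e=(1,0)$ and $n_\pm=(\sin\varepsilon,\pm\cos\varepsilon)$, so that
$$\mathcal C(e)=\{Z:\ n_+\cdot Z\ge0,\ n_-\cdot Z\ge0\}.$$
Define $a_\pm$ by $n_\pm\cdot a_\pm=\lambda$ and $n_\mp\cdot a_\pm=1$. Then
$$|a_\pm|^2=\frac{(1+\lambda)^2}{4\sin^2\varepsilon}+\frac{(1-\lambda)^2}{4\cos^2\varepsilon}.$$
This equals $\bar v^2$ at $\lambda=\sin\varepsilon$ and tends to infinity with $\lambda$. We can therefore choose $\lambda>\sin\varepsilon$ with $|a_\pm|=v$. Put
$$H=\frac{2r_0}{\lambda-\sin\varepsilon},\qquad\Lambda=1+\frac{2(v+1)}{\lambda-\sin\varepsilon}.$$

Let $x(t)$ be the strategy's response to the constant report $e$, and let $g_\pm(t)=n_\pm\cdot x(t)+\lambda t$. Since $e\cdot x(t)\ge-t$,
$$g_+(t)+g_-(t)\ge2(\lambda-\sin\varepsilon)t .$$
One of $g_\pm(H)$ is therefore at least $2r_0$. By symmetry, suppose that it is $g_+(H)$.

Put $y(t)=x(t)+ta_+$. Then $n_+\cdot y=g_+$. Also $n_-\cdot y$ is nondecreasing, because $n_-\cdot\dot y=n_-\cdot\dot x+1\ge0$. For $q\in[r_0,2r_0]$, let $T_q\le H$ be the first time at which $g_+=q$. It follows that
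$$y(T_q)-y(t)\in\mathcal C(e)\qquad(0\le t\le T_q).$$

Let $w=(\cos\varepsilon,-\sin\varepsilon)$, which lies in $\mathcal C(e)$ and is orthogonal to $n_+$. For $0\le\xi\le r_0$, consider the hazard
$$p(t)=y(T_q)+\xi w-ta_+ .\tag{8}$$
Its line-of-sight vector is $R(t)=y(T_q)-y(t)+\xi w$. The report $e$ is thus admissible up to time $T_q$, and $r(T_q)=\xi$. Moreover,
$$r_0\le n_+\cdot p(0)\le|p(0)|\le(v+1)H+r_0=\Lambda r_0 .$$
Taking $\xi=0$ proves (a).

For (b), condition on the strategy's random choices, which are independent of the hazard. When $\xi>0$, the vector $R(t)$ is interior to $\mathcal C(e)$ for $t<T_q$. By causality, the aircraft then receives only the report $e$ before $T_q$ and follows $x$.

The initial positions in (8) with $0<\xi\le\rho$ form a segment of length $\rho$ on each line $n_+\cdot p=q$. They therefore cover area $r_0\rho$. If $S$ is the area of the annulus, the probability of a miss-distance at most $\rho$ is at least $r_0\rho/(2S)$.

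In straight flight, for each hazard velocity, the dangerous initial positions lie in a strip of width $2\rho$. The corresponding probability is at most $4\Lambda r_0\rho/S$, which proves (b). ∎

Part (b) shows that the obstruction does not require a hazard chosen with knowledge of the strategy. Nor does it require elaborate noise, since an inertially stabilised quantiser with a cell of width $2\varepsilon$ produces it. Under this encounter distribution, no increase in $r_0$ reduces the risk below a fixed fraction of the risk in straight flight.

### D. Avoidance With a Range Cue

A range cue lets the aircraft hold a heading until the hazard has come much closer. Each such event reveals a linear inequality for $a$, and we bound the number of events by the perceptron argument [10].

**Proposition 3.** *Let $d\in\{2,3\}$.*

*(a) If $0<v<\csc\varepsilon$ and $K\ge1$, there is $C=C(v,\varepsilon,K)$ with the following property. For every $\rho\ge1$, some strategy using (1) and (2) keeps $r\ge\rho$ against all constant-velocity hazards with $|a|\le v$ and $r(0)\ge C\rho$.*

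*(b) If $K\ge\sec\varepsilon+\tan\varepsilon$, the ratio $v=\csc\varepsilon$ is not avoidable using (1) and (2).*

*Proof.* For (a), choose $\theta\in(\varepsilon,\pi/2)$ with $v\sin\theta<1$. Put $\sigma=\sin(\theta-\varepsilon)$ and $\mu=\sigma/(4K^4)$. Take an integer $J\ge v^2/(1-v\sin\theta)^2$, and let $C=(v+3)\mu^{-J}$.

Leg $j$ starts at time $t_j$, with $t_1=0$, and is flown along $-n_j$. Write $S_j=n_1+\dots+n_j$ and $S_0=0$. Choose a unit vector $w_j\perp b(t_j)$ with $w_j\cdot S_{j-1}\le0$, and set
$$n_j=b(t_j)\sin\theta+w_j\cos\theta .$$
The leg ends at the first integer time $t>t_j$, if there is one, at which $\hat r(t)\le\sigma\hat r(t_j)/(2K^2)$.

By (2), $r\ge2\mu r(t_j)$ at every integer time in the leg before its end. Hence $r\ge2\mu r(t_j)-(v+1)$ throughout the leg. Induction shows that, on each leg $j\le J$,
$$r\ge\mu r(t_j)\ge\mu^jr(0)\ge(v+3)\rho .$$
It remains to show that one of the first $J$ legs never ends.

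If leg $j\le J$ ends, then (2) and $\sigma r(t_j)\ge4\mu r(t_j)>8$ give
$$r(t_{j+1})\le\tfrac12\sigma r(t_j)<\sigma r(t_j)-4 .$$
By (4) with $\delta=0$, this forces $n_j\cdot a>1$.

On the other hand, $n_j\cdot S_{j-1}\le|S_{j-1}|\sin\theta$. Thus $|S_j|^2\le(|S_{j-1}|+\sin\theta)^2+1$, and induction gives $|S_j|\le j\sin\theta+\sqrt j$. If all $J$ legs ended, we would have
$$J<a\cdot S_J\le v\big(J\sin\theta+\sqrt J\big),$$
contrary to the choice of $J$.

For (b), fix $T>0$ and a unit vector $e$. Let $x$ be the response to the reports $b(t)=e$ and $\hat r(t)=(T-t)\cot\varepsilon$ on $[0,T)$. The hazard $p(t)=x(T)+v(T-t)e$ collides with the aircraft at time $T$. For $t<T$,
$$R(t)=(T-t)\Big(ve+\frac{x(T)-x(t)}{T-t}\Big).$$
The quotient has length at most one. Hence $\angle(R,e)\le\arcsin(1/v)=\varepsilon$, and $r/\hat r$ lies between the two values $(v\pm1)\tan\varepsilon=(\sec\varepsilon+\tan\varepsilon)^{\pm1}$. Both reports are admissible, and $r(0)\ge(v-1)T$ can be made arbitrarily large. ∎

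### E. The Cost of Missing Range

**Theorem 1.** *Consider constant-velocity hazards detected at sufficiently long range, as in Sec. II.B. For $0<\varepsilon<\pi/2$ and $K\ge\sec\varepsilon+\tan\varepsilon$,*
$$\frac12\csc\varepsilon\le v_2^*(\varepsilon)\le\bar v(\varepsilon)\le\frac12\csc\varepsilon+\frac{17}{32},\qquad v^*_{2,K}(\varepsilon)=v^*_{3,K}(\varepsilon)=\csc\varepsilon .$$
*In particular, $v^*_{2,K}(\varepsilon)/v_2^*(\varepsilon)\to2$ as $\varepsilon\to0$ for every fixed $K>1$.*

*Proof.* Every $v\le1$ is avoidable by a single leg along $-b(0)$, by (4). The rest follows from Propositions 1–3 and (7). ∎

The factor of two has a simple interpretation. For large $v$, the aircraft can deflect the relative velocity by about $1/v$ radians to either side. With a range cue it can fly one way and reverse at the right time, so a change of about $2/v$ must exceed the cone width $2\varepsilon$. Without a cue it must be safe at every possible arrival time, and it can sustain only a difference of about $1/v$ from its own long-run average.

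## IV. Further Properties in Three Dimensions

In three dimensions, the aircraft can circle in a plane perpendicular to the line of sight. On a circle, its velocity always differs by more than $1.25$ from its mean velocity over the last four radians. This allows it to beat the planar constant. In this section, $Z_\perp$ denotes the component of $Z$ orthogonal to a fixed unit vector $e$.

### A. Leaving the Plane Helps

**Proposition 4.** *Let $d=3$, let $\varepsilon$ be sufficiently small, and put $v=0.54/\varepsilon$. There is $C=C(\varepsilon)$ such that, for every $\rho\ge1$, some bearing-only strategy keeps $r\ge\rho$ against all constant-velocity hazards with $|a|\le v$ and $r(0)\ge C\rho$.*

*Proof.* Put $e=b(0)$, $V=v+2$, $\theta=\varepsilon+\varepsilon^2$ and $\sigma=\sin(\theta-\varepsilon)$. For a unit vector $b$ and $|m|\le1$, define $D=(Vb+m)_\perp$. Call the pair $(b,m)$ *ambiguous* if
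$$\angle(b,e)<3\varepsilon\quad\text{and}\quad|D|<0.085 .$$

*Step 1: a safe direction for every other pair.* We claim that there is $\delta\in(0,1/2]$ such that each unambiguous pair has a unit vector $n$ with $\angle(n,b)\le\pi/2-\theta$ and
$$n\cdot(P-m)\le1-2\delta\qquad\text{for all }P\in\mathcal C(e)\text{ with }|P|\le V.\tag{9}$$
The unambiguous pairs form a compact set. As in Lemma 2, it suffices to find, for each pair, a vector $n$ with $\angle(n,b)<\pi/2-\theta$ and $n\cdot(P-m)<1$ for all such $P$.

If $\angle(b,e)\ge3\varepsilon$, the open caps $\angle(n,b)<\pi/2-\theta$ and $\angle(n,-e)<\pi/2-\varepsilon$ intersect. Choose $n\ne-m$ in their intersection. Then $n\cdot P\le0$ and $-n\cdot m<1$, as required.

Otherwise $|D|\ge0.085$. Put $w=D/|D|$, so that $|w\cdot b|\le3\varepsilon$, and take
$$n=\frac{w+ce}{\sqrt{1+c^2}},\qquad c+w\cdot b\in[\varepsilon+2\varepsilon^2,\ \varepsilon+3\varepsilon^2],$$
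with $c$ chosen so that $n\ne-m$. In the following estimates the implied constants are absolute. We have $c=O(\varepsilon)$ and $n\cdot b=c+w\cdot b+O(\varepsilon^3)>\sin\theta$. For each unit vector $u\in\mathcal C(e)$,
$$n\cdot u\le\varepsilon+c+O(\varepsilon^3)=2\varepsilon-w\cdot b+O(\varepsilon^2).$$
Since $n\cdot m=w\cdot m+O(\varepsilon)$, it follows that
$$n\cdot(Vu-m)\le1.08-|D|+O(\varepsilon)\le0.995+O(\varepsilon)<1 .$$
The inequality $n\cdot(P-m)<1$ also holds at $P=0$, and hence on the whole segment from $0$ to $Vu$. This proves the claim.

*Step 2: the strategy.* Choose, in order, a multiple $\ell$ of $500$ and times $L$ and $t_0$ with
$$10^{-6}\sigma\ell\ge\rho+v+4,\qquad\delta L-4\ge(v+1)(4\ell+2)+\ell,\qquad t_0\ge\max\Big\{8000\ell,\frac{(v+2)L}\delta\Big\}.$$
All three can be bounded by $\rho$ times a constant depending only on $\varepsilon$. Take $C$ so that $r(0)\ge(v+1)t_0+L$.

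The aircraft flies straight until its first decision time $t_0$. At each decision time $t$ it examines $(b(t),m(t))$, where $m(t)=x(t)/t$. If this pair is unambiguous, it flies a leg of duration $L$ along the direction $-n$ of Step 1. If the pair is ambiguous, it circles for one time unit. It then decides again.

Consecutive circling steps form a *run*. At the start of a run, the aircraft turns to a heading orthogonal to $e$, which takes less than two time units. For the rest of the run it follows a circle of radius $\ell$ in a plane orthogonal to $e$.

*Step 3: safety on a leg.* Suppose that a leg starts at time $t$. If $r(t)\ge(v+2)L$, then $r\ge L$ throughout it. Otherwise $P=R(0)/t$ lies in $\mathcal C(e)$ and satisfies
$$P-m(t)=a+R(t)/t,\qquad|R(t)|/t\le\delta .$$
Thus $|P|\le V$, and (9) gives $n\cdot a\le1-\delta$, so (4) applies. In both cases the range is at least $\min\{L,\sigma r(t)-4\}$ during the leg and at least $\delta L-4$ at its end.

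*Step 4: safety on a run.* A run begins at $t_0$ or at the end of a leg, and therefore at range at least $\delta L-4$. Hence $r\ge\ell$ during its first $4\ell+2$ time units.

Let $t$ be any later decision time in the run, possibly the time at which it ends. Suppose that $r(t)\le10^{-6}\ell$. The times $t_1=t-4\ell$ and $t_2=t-0.002\ell$ are decision times with ambiguous pairs, and the aircraft is on the circle throughout $[t_1,t]$. Let $u_i$ be its mean velocity over $[t_i,t]$. Integration around the circle gives
$$|u_1-\dot x(t)|^2=1-\frac{\sin4}2+\frac{1-\cos4}8>1.259^2,\qquad|u_2-\dot x(t)|\le0.001 .$$
Define
$$Z_i=\frac{R(t_i)}{t-t_i}=a+u_i+\frac{R(t)}{t-t_i}.$$
The last term has length at most $0.0005$. Therefore $|Z_i|\le V$, $|Z_1-Z_2|\le3$, and
$$|(Z_1-Z_2)_\perp|\ge1.257.\tag{10}$$

Write $b_i=b(t_i)$. Both pairs are ambiguous and $|\dot m|\le2/t_0$, so $V|(b_1-b_2)_\perp|\le0.17+8\ell/t_0\le0.171$. Also $|(b_2)_\perp|\le3\varepsilon$, and by (1) each $Z_i$ is within $V\varepsilon$ of $|Z_i|b_i$. Consequently
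$$|(Z_1-Z_2)_\perp|\le2V\varepsilon+V|(b_1-b_2)_\perp|+3|(b_2)_\perp|\le1.251+13\varepsilon .$$
For small $\varepsilon$ this contradicts (10).

By induction, $r>10^{-6}\ell$ at every decision time. The range falls by at most $v+1$ in a circling step, and Step 3 bounds it on legs. The choice of $\ell$ now gives $r\ge\rho$ at all times. ∎

### B. Leaving the Plane Does Not Replace Range

Let $\operatorname{Si}(\pi)=\int_0^\pi\frac{\sin\phi}{\phi}\,d\phi=1.8519\ldots$

**Proposition 5.** *For $0<\varepsilon<\pi/2$,*
$$v_3^*(\varepsilon)\le2+\tfrac12\operatorname{Si}(\pi)\cot\varepsilon .$$

*Proof.* Let $v$ exceed the right-hand side, so that $\eta=(v-2)\tan\varepsilon>\frac12\operatorname{Si}(\pi)$. Let $x$ be a strategy's response to the constant report $e$. For $T>0$, let $Q_T$ be the closed convex hull of the transverse mean velocities
$$\frac{(x(T)-x(t))_\perp}{T-t},\qquad0\le t<T .$$
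For unit vectors $w\perp e$, put $M(w,T)=\max_{Z\in Q_T}w\cdot Z$ and $F(w,T)=w\cdot\dot x(T)$. We shall show that $Q_T$ fits in a disc of radius $\eta$ for some arbitrarily large $T$.

We first derive the rising-sun inequality [11]. Fix $w$ and $\lambda$, and let
$$g(t)=w\cdot x(t)-\lambda t,\qquad G(T)=g(T)-\min_{0\le t\le T}g(t).$$
The function $G$ is Lipschitz, and $G>0$ exactly where $M>\lambda$. On that set $\dot G=F-\lambda$, and elsewhere $\dot G=0$ almost everywhere. Hence, for every $H>0$,
$$\int_0^H(F-\lambda)\mathbf 1_{\{M>\lambda\}}\,dT=G(H)\ge0.\tag{11}$$

Now take $w$ uniform on its circle and $T$ independent and uniform on $[0,H]$. For $\phi\in(0,\pi)$, put $\lambda=(\sin\phi)/\phi$, which exceeds $\cos\phi$. By (11),
$$(\lambda-\cos\phi)\Pr(M>\lambda)\le\mathbb E(F-\cos\phi)_+\le\frac1\pi\int_0^\phi(\cos\psi-\cos\phi)\,d\psi=\frac\phi\pi(\lambda-\cos\phi).$$
For the second inequality, note that given $T$ we have $F=c\cos\Psi$, with $\Psi$ uniform and $c=|\dot x(T)_\perp|\le1$. The function $c\mapsto\mathbb E(c\cos\Psi-\cos\phi)_+$ is even and convex, so on $[0,1]$ it is largest at $c=1$.

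Thus $\Pr(M>(\sin\phi)/\phi)\le\phi/\pi$. Since $M\le1$ and $(\sin\phi)/\phi$ decreases from $1$ to $0$, integrating this tail bound gives $\mathbb EM\le\operatorname{Si}(\pi)/\pi$.

Cauchy's formula states that the perimeter of a compact convex planar set is the integral of its support function over the unit circle. The mean perimeter of $Q_T$ over $[0,H]$ is therefore at most $2\operatorname{Si}(\pi)<4\eta$. As $H$ is arbitrary, $Q_T$ has perimeter at most $4\eta$ for some arbitrarily large $T$.

For such a $T$, take points $Z_1,Z_2$ that divide the boundary of $Q_T$ into arcs of equal length. Let $Z_0$ be their midpoint, so that $|Z_0|\le1$. Every boundary point $Z$ satisfies
$$|Z-Z_0|\le\tfrac12\big(|Z-Z_1|+|Z-Z_2|\big)\le\eta ,$$
so $Q_T$ lies in the disc of radius $\eta$ about $Z_0$.

Finally, take $a=\sqrt{v^2-|Z_0|^2}\,e-Z_0$ and $p(t)=x(T)+(T-t)a$. For $t<T$, the vector $R(t)/(T-t)$ has transverse length at most $\eta$ and component at least $v-2$ along $e$. It therefore lies in $\mathcal C(e)$, and the constant report is admissible. This hazard has speed $v$, starts at range at least $(v-1)T$, and collides at time $T$. ∎

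Propositions 4 and 5 give
$$0.54\le\liminf_{\varepsilon\to0}\varepsilon v_3^*(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon v_3^*(\varepsilon)\le\tfrac12\operatorname{Si}(\pi)<0.926 .$$
By Theorem 1, the corresponding limits are $1/2$ for bearings alone in the plane and $1$ with a range cue of any fixed factor $K>1$.

## V. Numerical Results

For a given speed ratio, Theorem 1 bounds the critical bearing error, above which avoidance cannot be guaranteed. Table 1 evaluates these closed-form bounds for the four test cases of [1] with a faster hazard. Each entry concerns all planar encounter geometries up to the stated speed ratio. The intervals are rounded outwards.

**Table 1. Critical bearing errors in planar flight.**

| Case in [1] | Speed ratio | Bearings alone | Range cue with any $K\ge3$ |
|---|---|---|---|
| C1 | 1.33 | 22.0° to 38.3° | 48.8° |
| H1 | 3.00 | 9.5° to 11.7° | 19.5° |
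| H2 | 3.75 | 7.6° to 9.0° | 15.5° |
| O1 | 3.80 | 7.5° to 8.8° | 15.3° |

At the speed ratio of Case O1, for example, a sensor with a 10° error cannot guarantee planar avoidance at any detection range. The same sensor suffices at long detection range if it also reports range to within a factor of ten.

The constants $C$ in our strategies have not been optimised and may be very large. The table therefore does not certify performance at the particular detection ranges simulated in [1].

## VI. Conclusion

Range information has no value in the agile-hazard game of [1]. Against fast constant-velocity hazards detected at long range in the plane, however, even a crude range cue asymptotically doubles the avoidable speed ratio as the bearing error tends to zero. A strategy with two bearings per decision attains the bearing-only limit to within $17/32$ in speed ratio. For small errors, three-dimensional manoeuvres recover part of the loss but not all of it.

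The exact planar threshold at finite error, the leading constant in three dimensions, and the smallest detection range needed below each threshold remain open.
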